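# Redundant data in the Loewner pencil and the Cramér–Rao bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Loewner pencil built from more samples than necessary is usually truncated by a singular value decomposition. We compare the structured sensitivity of its eigenvalues with the Cramér–Rao bound for the same data. The analysis is of first order in the noise. It concerns scalar, strictly proper systems of known order with simple poles, sampled at $m$ left and $m$ right points. Let $\Delta$ be the diameter of the point set divided by its minimal separation, and let $\kappa$ be the condition number of the Cauchy matrix of the left and right points.

For absolute noise and interlaced points on a line or a circle, the pencil loses a factor of at most $138\Delta^2$, whatever the system. For any partition of collinear points with $m\ge3$, the worst-case loss lies between $\kappa^{1/\lceil\log_2m\rceil}$ and $\kappa^{1/2}$, up to fixed powers of $\Delta$. For relative noise, even interlaced points can lose a factor exponential in the order. Scaling by the data restores a polynomial bound if the poles and zeros stay away from the points. On roots of unity, for stable systems without zeros on the unit circle, the mean of two scaled estimates attains the Cramér–Rao bound as $m\to\infty$.

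**Keywords:** Loewner matrix, redundant data, structured perturbation, data partition, Cauchy matrix, Cramér–Rao bound.

## 1 Introduction

Models of dynamical systems often have to be inferred from measured frequency responses. Since measurements are noisy, one collects many more of them than the model has parameters. An identification method should turn this surplus into accuracy.

The Loewner framework of Mayo and Antoulas [1] splits the measurements into a left and a right set and arranges their divided differences in a matrix pencil. The surplus is removed by a singular value decomposition (SVD), and the eigenvalues of the truncated pencil estimate the poles. No optimization is involved, so it is not evident that the data are used well.

Zhang, Gosea and Antoulas [2] factorized this pencil and obtained a formula for the sensitivity $\eta$ of its eigenvalues to noise in the data. In one of their examples, which has no redundant samples, an interlaced and a half-half partition give the same $\eta$. Their unstructured sensitivities differ by five orders of magnitude. Redundant data are listed in [2] as a topic for further work. Here we ask the following question: *with redundant data, how much larger is $\eta$ than the smallest sensitivity that any method can have, and what decides the size of this loss?*

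Noisy Loewner models were studied in [3], and error bounds involving the conditioning of the pencil were given in [4]. The influence of the partition was examined numerically in [5, 6], and [6, Remark 4] records its choice as an open question. Separated partitions force the singular values to decay [7], and Embree and Ioniță [5] recommend interlacing on the basis of a Cauchy determinant heuristic.

More is known for Hankel pencils. First-order variances were compared with the Cramér–Rao bound in [8, 9], and error bounds for clustered nodes were proved in [10, 11]. The use of weights to reduce the variance of realization and subspace methods is also well established [12, 13]. We know of no earlier bound on the loss of the truncated Loewner pencil on general points that is uniform over the system.

We work to first order in the noise, with scalar, strictly proper systems of known order and simple poles. For absolute noise, we show that the loss is governed by the Cauchy matrix of the left and right points, which does not involve the system. An upper bound holds for arbitrary points in the plane, with explicit constants for interlaced points on a line or a circle. A converse, with a smaller exponent, holds for every partition of collinear points. For relative noise, which is the main model in [2], a good partition is not enough, and we give two remedies based on diagonal scaling by the measured values.

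Section 2 expresses the sensitivities through polynomials. Section 3 treats absolute noise and Section 4 relative noise. Three examples are worked out in Section 5, and Section 6 concludes.

## 2 The truncated Loewner pencil and its properties

Consider a transfer function with distinct complex poles and nonzero complex residues,
$$
H(s)=\frac{R(s)}{D(s)}=\sum_{l=1}^n\frac{\gamma_l}{s-\pi_l},\qquad D(s)=\prod_{l=1}^n(s-\pi_l).
$$
Let $M=\{\mu_1,\dots,\mu_m\}$ be the left points and $\Lambda=\{\lambda_1,\dots,\lambda_m\}$ the right points, where $m\ge n$. The set $Z=M\cup\Lambda$ consists of $N=2m$ distinct points, none of which is a pole. The Loewner matrices are
$$
\mathbb L_{jk}=\frac{H(\mu_j)-H(\lambda_k)}{\mu_j-\lambda_k},\qquad
(\mathbb L_s)_{jk}=\frac{\mu_jH(\mu_j)-\lambda_kH(\lambda_k)}{\mu_j-\lambda_k}.
$$
With $\mathcal C_{x,y}=[1/(x_j-y_k)]$, partial fractions give the factorization [2, Section 3.2.1]
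$$
\mathbb L_s-s\mathbb L=-\mathcal C_{\mu,\pi}\operatorname{diag}\big(\gamma_l(\pi_l-s)\big)\,\mathcal C_{\lambda,\pi}^T. \tag{1}
$$

Let $D_L,D_R$ be positive diagonal matrices, which may depend smoothly on the data. Let $Y,X$ be orthonormal bases of the dominant $n$-dimensional left and right singular subspaces of $D_L\mathbb LD_R$. The *truncated pencil* is
$$
Y^*D_L(\mathbb L_s-s\mathbb L)D_RX .
$$
The standard method has $D_L=D_R=I$, and we call it *unscaled*. Taking the SVDs of the two concatenations of $\mathbb L$ and $\mathbb L_s$ instead gives the same subspaces for exact data, and the same results below.

Fix a pole $\xi=\pi_i$. Write $\mathcal P_k$ for the polynomials of degree at most $k$, and put
$$
a=\prod_j(s-\mu_j),\quad b=\prod_k(s-\lambda_k),\quad \omega=ab,\quad d=\frac{D}{s-\xi},\quad r=m-n .
$$
Norms of vectors and of functions on $Z$ are Euclidean.

**Lemma 2.1.** *Let $p,q$ minimize $\|D_L^{-1}p\|$ and $\|D_R^{-1}q\|$ subject to $P(\pi_l)=Q(\pi_l)=\delta_{il}$ for all $l$, where*
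$$
P(s)=\sum_j\frac{p_j}{\mu_j-s},\qquad Q(s)=\sum_k\frac{q_k}{\lambda_k-s}.
$$
*If each $H(z)$ is replaced by $H(z)+\epsilon(z)$, the eigenvalue $\xi$ of the truncated pencil changes to first order by $\gamma_i^{-1}\sum_zS(z)\epsilon(z)$, where*
$$
S(\mu_j)=(\mu_j-\xi)p_jQ(\mu_j),\qquad S(\lambda_k)=(\lambda_k-\xi)q_kP(\lambda_k). \tag{2}
$$
*Equivalently, $\sum_zS(z)/(z-s)=(s-\xi)P(s)Q(s)$.*

*Proof.* The exact matrix $\mathbb L$ has rank $n$, so $X$ and $Y$ can be chosen to vary smoothly. Lift the eigenvectors $x,y$ of the truncated pencil to $q=D_RXx$ and $p=D_L\overline Yy$. By (1), they satisfy the constraints after normalization. Moreover,
$$
p\in\operatorname{ran}D_L^2\overline{\mathcal C_{\mu,\pi}},\qquad q\in\operatorname{ran}D_R^2\overline{\mathcal C_{\lambda,\pi}}, \tag{3}
$$
and this characterizes the minimizers.

Both $p^T(\mathbb L_s-\xi\mathbb L)$ and $(\mathbb L_s-\xi\mathbb L)q$ vanish, so the variations of $X,Y,D_L,D_R$ have no first-order effect. Since $p^T\mathbb Lq=-\gamma_i$, the perturbation formula for a simple eigenvalue gives
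$$
-\frac1{\gamma_i}\sum_{j,k}p_jq_k\frac{(\mu_j-\xi)\epsilon(\mu_j)-(\lambda_k-\xi)\epsilon(\lambda_k)}{\mu_j-\lambda_k}.
$$
Collecting terms yields (2). The last statement follows by comparing residues. ∎

**Definition 2.1.** The absolute and relative sensitivities are $\bar\eta=\|S\|/|\gamma_i|$ and $\eta=\|HS\|/|\gamma_i|$. A function $S'$ on $Z$ is *admissible* if
$$
\sum_zS'(z)T(z)=\lim_{s\to\xi}(s-\xi)^2T(s)\qquad\text{for all }T\in\mathcal P_{2n-1}/D^2. \tag{4}
$$
The optimal sensitivities are $\bar\eta^\star=\min\|S'\|/|\gamma_i|$ and $\eta^\star=\min\|HS'\|/|\gamma_i|$, taken over admissible $S'$. In the relative case we assume that $H$ has no zero in $Z$.

For the unscaled pencil, $\eta$ is the sensitivity of [2, Section 4.2.1], and $\bar\eta$ is its absolute variant. They are the first-order standard deviations per unit of independent circular noise, relative or absolute.

To interpret the starred quantities, take any differentiable pole estimator that is exact on nearby systems of order $n$. The tangent space to these systems is the complex space $\mathcal P_{2n-1}/D^2$. Hence the complex-linear part of the differential of the estimator is $\gamma_i^{-1}S'$ with $S'$ admissible. An antilinear part only adds variance. Thus no such estimator has a sensitivity below $\bar\eta^\star$ or $\eta^\star$. These are the Cramér–Rao bounds for Gaussian noise with the prescribed variances.

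**Lemma 2.2.** *The functions satisfying the constraints of Lemma 2.1 are*
$$
P=\frac{a(\xi)}{d(\xi)}\frac{du}{a},\qquad Q=\frac{b(\xi)}{d(\xi)}\frac{dv}{b},\qquad u,v\in\mathcal P_r,\quad u(\xi)=v(\xi)=1 .
$$
*The admissible functions are*
$$
S'(z)=-\frac{\omega(\xi)}{d(\xi)^2}\,\frac{(z-\xi)d(z)^2g(z)}{\omega'(z)},\qquad g\in\mathcal P_{2r},\quad g(\xi)=1. \tag{5}
$$
*The function (2) corresponds to $g=uv$.*

*Proof.* The numerators $aP$ and $bQ$ lie in $\mathcal P_{m-1}$ and must be divisible by $d$. Put $F(s)=\sum_zS'(z)/(z-s)$, so that $\omega F\in\mathcal P_{N-1}$. Condition (4) says that $F(\pi_l)=0$ and $F'(\pi_l)=\delta_{il}$. Hence $\omega F$ is a multiple of $(s-\xi)d^2$, and taking residues gives (5). ∎

**Remark 2.1.** If $m=n$, then $g=1$ is the only choice. Every partition is then optimal, which explains the equal values of $\eta$ in [2, Section 5.2].

**Remark 2.2.** The polynomials $u,v$ and the optimal $g$ minimize positive definite quadratic forms under one linear constraint. The forms stay positive definite when poles coalesce, or when poles other than $\xi$ fall on $Z$. The prefactor in (5) cancels in $\bar\eta/\bar\eta^\star$. This ratio therefore extends continuously to such configurations, and we may use them to bound its supremum from below.

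## 3 The partition and its impact on the absolute sensitivity

Let $\operatorname{sep}Z$ be the smallest distance between two points of $Z$, and put
$$
\Delta=\frac{\operatorname{diam}Z}{\operatorname{sep}Z},\qquad \kappa=\|\mathcal C_{\mu,\lambda}\|_2\|\mathcal C_{\mu,\lambda}^{-1}\|_2 .
$$
An affine change of $s$ alters neither these numbers nor the ratios of sensitivities. In the proofs of Sections 3 and 4.1 we therefore take $\operatorname{sep}Z=1$. We write $x\preceq y$ if $x\le(2\Delta)^cy$ for an absolute constant $c$. By a packing argument, $N\preceq1$.

Put $\ell=\max_{z\in Z}|z-\xi|$ and $\tau^2=\max_{z\in Z}\sum_{z'\ne z}|z-z'|^{-2}\le N$. For any $p,q$, the Cauchy–Schwarz inequality applied to (2) gives
$$
\|S\|\le\sqrt2\,\tau\ell\,\|p\|\,\|q\|. \tag{6}
$$
Finally, let
$$
\alpha_j=\left|\frac{b(\mu_j)}{a'(\mu_j)}\right|,\quad \beta_k=\left|\frac{a(\lambda_k)}{b'(\lambda_k)}\right|,\quad \alpha=\max_j\alpha_j,\quad\beta=\max_k\beta_k .
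$$
The classical formula for the inverse of a Cauchy matrix gives $|(\mathcal C_{\mu,\lambda}^{-1})_{kj}|=\alpha_j\beta_k/|\mu_j-\lambda_k|$. Since $1/\Delta\le\|\mathcal C_{\mu,\lambda}\|_2\le m$, it follows that
$$
\kappa\preceq\alpha\beta\preceq\kappa. \tag{7}
$$

### 3.1 Interlaced left and right points

Suppose that $Z$ lies on a line or a circle, and that left and right points alternate. The next lemma is known. For real points it expresses the orthogonality of a scaled Cauchy matrix; see [14, Section 4].

**Lemma 3.1.** *For $f\in\mathcal P_{m-1}$, the sums of $|f|^2/|\omega'|$ over $M$ and over $\Lambda$ are equal. Moreover, $\alpha_j\beta_k\le|\mu_j-\lambda_k|^2$.*

*Proof.* On the real line, the residues of $f(s)\overline{f(\bar s)}/\omega(s)$ sum to zero, and $\omega'$ alternates in sign on $Z$. In general, write $z=(c_1x+c_2)/(c_3x+c_4)$ with $x$ real, and $f(z)=\tilde f(x)/(c_3x+c_4)^{m-1}$. The powers of $|c_3x+c_4|$ cancel in $|f|^2/|\omega'|$, which reduces the claim to the real case. Taking $f=a/(s-\mu_j)$ gives $1/\alpha_j=\sum_k\beta_k/|\mu_j-\lambda_k|^2$. ∎

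**Theorem 3.1.** *Let the points be interlaced on a line or a circle. For every system as in Section 2 and each of its poles, the unscaled pencil satisfies*
$$
\bar\eta\le138\,\Delta^2\,\bar\eta^\star .
$$
*With $D_L^2=\operatorname{diag}(\alpha_j)$ and $D_R^2=\operatorname{diag}(\beta_k)$, one has $\bar\eta\le46\,\Delta\,\bar\eta^\star$.*

No separation of the poles is assumed, from each other or from $Z$.

*Proof.* We start with the scaled pencil. By Lemma 3.1, the minimization problems for $u$ and $v$ coincide. Thus $P=a(\xi)f/a$ and $Q=b(\xi)f/b$ with the same $f\in\mathcal P_{m-1}$. Put
$$
E=\sum_{z\in M}\frac{|f(z)|^2}{|\omega'(z)|},\qquad \theta(z)=\frac{|f(z)|^2}{E|\omega'(z)|},\qquad K=|\omega(\xi)|E .
$$
Then $\theta$ sums to one over each of $M$ and $\Lambda$, and
$$
\|D_L^{-1}p\|^2=|a(\xi)|^2E,\qquad\|D_R^{-1}q\|^2=|b(\xi)|^2E,\qquad |S(z)|=K|z-\xi|\theta(z).
$$
In particular, $\|S\|\le\sqrt2K\ell$.

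Next we construct a test function for (4). By (3), there is a function $\phi(s)=\sum_lc_l/(s-\pi_l)$ with
$$
\phi(\mu_j)=\frac{\bar p_j}{\alpha_j|a(\xi)|^2E}.
$$
Since $p_j=-a(\xi)f(\mu_j)/a'(\mu_j)$, we have $p_j\phi(\mu_j)=\theta(\mu_j)$ and $|\phi(\mu_j)|=|Q(\mu_j)|/K$. The constraints on $p$ give $c_i=\sum_jp_j\phi(\mu_j)=1$. The zeros of $P$ cancel the other poles of $\phi$, so
$$
P(s)\phi(s)=\sum_j\frac{\theta(\mu_j)}{\mu_j-s}+\frac1{s-\xi}.
$$
Define $\psi$ from $q$ in the same way. Then $|\phi\psi|=|P\phi|/K$ on $\Lambda$, and $|\phi\psi|=|Q\psi|/K$ on $M$. Consequently, for all $z\in Z$,
$$
K|\phi(z)\psi(z)|\le|h(z)|+\frac1{|z-\xi|},\qquad h(z)=\sum_{z'}\frac{\theta(z')}{z'-z}, \tag{8}
$$
where $z'$ runs over the half of $Z$ that does not contain $z$. The triangle inequality on each half gives $\|h\|\le\sqrt2\tau$.

Let $S'$ be admissible, and let $z_0\in Z$ be nearest to $\xi$. Then $|z-\xi|\ge|z-z_0|/2$ on $Z$. Since $\sum_zS'(z)/(z-\xi)=0$,
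$$
\sum_z\frac{|S'(z)|}{|z-\xi|}\le2\sum_{z\ne z_0}\frac{|S'(z)|}{|z-\xi|}\le4\tau\|S'\|. \tag{9}
$$
Applying (4) to $\phi\psi$ and to $(s-z_0)\phi\psi$ gives
$$
\sum_z|S'\phi\psi|\ge\max\{1,|\xi-z_0|/\Delta\}\ge\frac{\ell}{2\Delta}.
$$
With (8) and (9), this yields
$$
\sqrt2K\ell\le(4+8\sqrt2)\,\tau\Delta\,\|S'\|. \tag{10}
$$
A chord is at least $2/\pi$ times the shorter arc, so $\tau^2\le2\sum_{k\ge1}(\pi/2k)^2<9$ on a line or a circle. This proves the scaled bound.

The unscaled vectors are no longer than $p$ and $q$. By Lemma 3.1, $\|p\|\|q\|\le\sqrt{\alpha\beta}\,K\le\Delta K$. The unscaled bound now follows from (6) and (10). ∎

### 3.2 Deriving an upper bound for arbitrary partitions

**Definition 3.1.** The *worst-case loss* $\mathcal E(M,\Lambda)$ is the supremum of $\bar\eta/\bar\eta^\star$ for the unscaled pencil, over all systems as in Section 2 with $n\le m$ and all their poles.

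By Lemma 2.2, the pencil uses a product $g=uv$. We shall split the optimal $g$ into two factors of comparable size, using the maximal-volume principle [15].

**Lemma 3.2.** *Every nonzero $g\in\mathcal P_{2r}$ has a factorization $g=g_1g_2$, with $g_1,g_2\in\mathcal P_r$, such that*
$$
\left|\frac{g_1(x)g_2(y)}{g_2(x)g_1(y)}\right|\le(r+1)^2\left(1+\frac{|x-y|}{t}\right)^2
$$
*whenever $x$ and $y$ are at distance at least $t>0$ from the zeros of $g$.*

*Proof.* Assume first that $g$ has $2r$ distinct zeros. Split them into $x_1,\dots,x_r$ (the zeros of $g_1$) and $y_1,\dots,y_r$ (the zeros of $g_2$) so that the product of the two Vandermonde determinants has maximal modulus. Let $\mathcal C=[1/(x_j-y_k)]$. Exchanging $x_j$ and $y_k$ multiplies that modulus by
$$
\frac{|g_1(y_k)g_2(x_j)|}{|x_j-y_k|^2|g_1'(x_j)g_2'(y_k)|}=\frac{|(\mathcal C^{-1})_{kj}|}{|x_j-y_k|}.
$$
Hence $|(\mathcal C^{-1})_{kj}|\le|x_j-y_k|$. Border $\mathcal C$ with a row for $x$ and a column for $y$. Cauchy's determinant formula and the Schur complement give
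$$
\frac{g_1(x)g_2(y)}{g_2(x)g_1(y)}=1-(x-y)\sum_{j,k}\frac{(\mathcal C^{-1})_{kj}}{(x-y_k)(x_j-y)}.
$$
Now use $|x_j-y_k|\le|x_j-y|+|x-y|+|x-y_k|$.

In general, separate the multiple zeros and supply the missing ones near infinity. Then pass to the limit along a sequence on which the splitting is constant. ∎

**Theorem 3.2.** *There is an absolute constant $c$ such that, for any $2m$ distinct points in the plane and any partition into halves,*
$$
\mathcal E(M,\Lambda)\le(2\Delta)^c\sqrt\kappa .
$$

*Proof.* Let $S'$ be admissible, with $g$ and $F$ as in Lemma 2.2 and its proof. Split $g$ by Lemma 3.2. Rescale the factors so that $P_1=dg_1/a$ and $Q_1=dg_2/b$ equal one at $\xi$. Their coefficient vectors $p^1,q^1$ satisfy the constraints of Lemma 2.1, and $F=(s-\xi)P_1Q_1$. Therefore
$$
(s-\xi)P_1^2=F\,\frac{g_1}{g_2}\,\frac ba,\qquad (s-\xi)Q_1^2=F\,\frac{g_2}{g_1}\,\frac ab. \tag{11}
$$

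Around each $z\in Z$ choose a circle, with radius in $[1/4,1/2]$, at distance at least $1/(8N)$ from $\xi$ and from the zeros of $g$. This is possible because fewer than $N$ points must be avoided. Let $U$ and $V$ be the maxima of $|g_1/g_2|$ and $|g_2/g_1|$ on these circles. By Lemma 3.2, $UV\preceq1$.

On the circles, $|F|\preceq\|S'\|$ and $\ell\preceq|s-\xi|$. The partial fraction expansion of $b/a$ has constant term one and residues of modulus $\alpha_j$. It vanishes at $\lambda_1$, so $\alpha\ge1/m$. Hence $|b/a|\preceq\alpha$ on the circles, and likewise $|a/b|\preceq\beta$.

Apply the maximum principle to $(s-\mu_j)^2P_1^2$ and $(s-\lambda_k)^2Q_1^2$. By (11),
$$
\ell|p^1_j|^2\preceq\alpha U\|S'\|,\qquad \ell|q^1_k|^2\preceq\beta V\|S'\|.
$$
Minimality of $p,q$ and (7) give $\ell\|p\|\|q\|\preceq\sqrt\kappa\,\|S'\|$. Inequality (6) completes the proof. ∎

### 3.3 A converse for collinear points

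We now show that every sufficiently ill-conditioned partition of collinear points wastes data for some system. Assume $Z\subset\mathbb R$, and let
$$
\Omega=\{s:\ \operatorname{Im}s\ge1/(16N),\ \ 1/4\le\operatorname{dist}(s,Z)\le1\}.
$$

**Lemma 3.3.** *Let $W(s)=w_0+\sum_zw(z)/(z-s)$ satisfy $|W(s)|\ge|W(\bar s)|$ for $\operatorname{Im}s>0$. Then $|W(s)|\ge\max_z|w(z)|$ for some $s\in\Omega$, within distance one of a maximizing $z$.*

*Proof.* By Cauchy's formula, $|W|\ge2\max|w|$ somewhere on the circle of radius $1/2$ around a maximizing $z$. The point can be taken in the closed upper half-plane. Move it upward by $1/(16N)$. Along this segment, $|W'|\le16N\max|w|$. ∎

**Theorem 3.3.** *There is an absolute constant $c$ such that, for any $2m\ge6$ distinct collinear points and any partition into halves,*
$$
\mathcal E(M,\Lambda)\ge(2\Delta)^{-c}\,\kappa^{1/\lceil\log_2m\rceil}.
$$

*Proof.* By Lemma 3.3, we can fix $\xi\in\Omega$ with $|a(\xi)/b(\xi)|\ge\beta$. For a nonempty set $A\subset\Lambda$, place the remaining poles at $\Lambda\setminus A$, as Remark 2.2 permits. The unscaled vector $p$ of this configuration has norm
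$$
e(A)=\min\{\|p\|:\ P(\xi)=1,\ P=0\text{ on }\Lambda\setminus A\}.
$$
We show that the pencil pays about $e(A)$, whereas the optimal estimator pays at most about $e(A')$ for a set $A'$ roughly twice as large.

*Step 1: $e(A)\preceq\|S\|$.* Since $d$ divides $b$, the vector $q$ is supported on $A$, and its only other constraint is $Q(\xi)=1$. Hence $q$ is proportional to $1/(\lambda-\bar\xi)$ on $A$, and
$$
(s-\bar\xi)Q(s)=\sum_{\lambda\in A}\Big(\frac1{\lambda-s}-\frac1{\lambda-\bar\xi}\Big)\Big/\sum_{\lambda\in A}\frac1{|\lambda-\xi|^2}.
$$
For $\operatorname{Im}s>0$, the imaginary part of this expression is at least $\operatorname{Im}\xi$. Thus $1\preceq|Q|$ on $\Omega$.

The minimizing polynomial $u$ has no zero in the open upper half-plane. Reflecting such a zero would preserve $|u|$ on $\mathbb R$ and increase $|u(\xi)|$. Since $d$ and $a$ are real, Lemma 3.3 applies to $P$. It gives a point $s\in\Omega$ with $e(A)\preceq|P(s)Q(s)|$. Finally,
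$$
|P(s)Q(s)|=\Big|\sum_z\frac{S(z)}{(z-\xi)(z-s)}\Big|\preceq\|S\|.
$$

*Step 2: a competing estimator.* Let $A'\subset\Lambda$ have at least three points, listed in increasing order. Let $O$ consist of the odd-numbered points, let $A$ be $O$ together with the last point, and put $B=A'\setminus A$. Write $\omega_O,\omega_B$ for the monic polynomials with these zeros.

The zeros of $\omega_B$ separate those of $\omega_O$, so the residues of $\omega_B/\omega_O$ are positive and sum to one. Taking imaginary parts shows that $1\preceq|(\omega_B/\omega_O)(\xi)|$. Let $Q_1$ be the multiple of $\omega_B/\omega_O$ with $Q_1(\xi)=1$. Its coefficient vector has norm $\preceq1$.

Let $P_1$ attain $e(A')$, and let $d_1$ be the monic polynomial with zeros $\Lambda\setminus A'$. Then $d_1$ divides $aP_1$, and $d_1\omega_B^2$ divides $bQ_1$. The configuration $A$ has $d=d_1\omega_B$, so $d^2$ divides $\omega P_1Q_1$. Hence $F=(s-\xi)P_1Q_1$ defines a function $S'$ of the form (5) for this configuration. By (6), $\|S'\|\preceq e(A')$. Together with Step 1, this gives
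$$
e(A)\preceq\mathcal E(M,\Lambda)\,e(A'). \tag{12}
$$

*Step 3: iteration.* Start from $A'=\Lambda$, for which $e(\Lambda)\le\Delta+1$. Each step replaces $|A'|-1$ by $\lceil(|A'|-1)/2\rceil$. After $J\le\lceil\log_2m\rceil$ steps we reach a set $A$ with two points.

For this set, $P=bw/(a\omega_A)$, where $\omega_A$ is the monic quadratic with zeros $A$, and $w\in\mathcal P_1$ satisfies $|w(\xi)|\ge\beta/16$. The residues of $b/(a\omega_A)$ sum to zero, and the largest has modulus at least $\alpha/\Delta^2$. So two of them have modulus at least $\alpha/(m\Delta^2)$. By linear interpolation, $\beta\preceq|w|$ at one of the two corresponding points. Hence $\kappa\preceq\alpha\beta\preceq e(A)$.

Multiplying the $J$ inequalities (12) and taking the $J$th root proves the theorem. ∎

**Remark 3.1.** The exponent $1/2$ in Theorem 3.2 cannot be lowered. Fix an odd $m\ge3$, let $M=\{1,\dots,m\}$ and $\Lambda=M+L$, and let $L\to\infty$. Then $\Delta\asymp L$ and $\kappa\asymp L^{2m-2}$. After the first step above, $P$ vanishes at $(m-1)/2$ right points and is bounded by $\sqrt m\|p\|$ on $|s|\ge m+1$. Each corresponding Blaschke factor of this region is $O(L^{-2})$ at $\xi$. Thus $e(A)\ge c_mL^{m-1}$ with $c_m>0$, and (12) gives $\mathcal E\ge c'_m\Delta^{-c}\sqrt\kappa$. Here $c$ does not depend on $m$, which can be taken arbitrarily large.

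## 4 Relative perturbations and scaling by the data

### 4.1 The case of finitely many measurements

For relative noise the unscaled pencil can lose an exponential factor, even with interlaced points (Example 5.3). A symmetric scaling prevents this.

**Theorem 4.1.** *Let $Z$ be any set of $2m$ distinct points in the plane, partitioned into halves. Assume that all poles and zeros of $H$ are at distance at least $\varepsilon\operatorname{sep}Z$ from $Z$, where $0<\varepsilon\le1$. Take $D_L=\operatorname{diag}|H(\mu_j)|^{-1/2}$ and $D_R=\operatorname{diag}|H(\lambda_k)|^{-1/2}$. Then, with an absolute constant $c$,*
$$
\eta\le(2\Delta)^c\,\varepsilon^{-2}\sqrt\kappa\ \eta^\star .
$$
*For interlaced points on a line or a circle, the factor $\sqrt\kappa$ can be omitted.*

*Proof.* The vectors $p,q$ now minimize $\|p\|_H^2=\sum_j|H(\mu_j)||p_j|^2$ and the analogous $\|q\|_H^2$. Let $S'$ be admissible, and repeat the construction in the proof of Theorem 3.2.

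Since $F$ vanishes at the poles of $H$, we have $HF=\sum_zH(z)S'(z)/(z-s)$. Thus $|HF|\preceq\|HS'\|$ on the circles. Multiply (11) by $H$. The function $(s-\xi)HP_1^2$ has poles only in $M$, so the maximum principle gives
$$
|\mu_j-\xi|\,|H(\mu_j)|\,|p_j^1|^2\preceq\alpha U\|HS'\|.
$$
The same holds for $q^1$, with $\beta V$. Since $\varepsilon\ell\preceq|z-\xi|$ on $Z$, minimality yields
$$
\ell\,\|p\|_H\|q\|_H\preceq\varepsilon^{-1}\sqrt\kappa\,\|HS'\|. \tag{13}
$$

It remains to find a weighted form of (6). By Lemma 3.2, write $Rd=R_1R_2$ with $R_1,R_2\in\mathcal P_{n-1}$, where the ratio of any two values of $|R_1/R_2|$ on $Z$ is $\preceq\varepsilon^{-2}$. Since $Q$ vanishes at the zeros of $d$,
$$
\frac{Q(s)R_1(s)}{d(s)}=\sum_k\frac{q_kR_1(\lambda_k)/d(\lambda_k)}{\lambda_k-s}.
$$
Also $(R_1/d)^2=(s-\xi)HR_1/R_2$. The Cauchy–Schwarz inequality therefore gives
$$
|\mu_j-\xi|\,|H(\mu_j)|\,|Q(\mu_j)|^2\preceq\varepsilon^{-2}\ell\,\|q\|_H^2,
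$$
and similarly for $P$ on $\Lambda$. By (2), $\|HS\|\preceq\varepsilon^{-1}\ell\|p\|_H\|q\|_H$. Combining this with (13) proves the bound. In the interlaced case, $\kappa\preceq1$ by (7) and Lemma 3.1. ∎

### 4.2 The case of dense measurements on the unit circle

On roots of unity the limiting loss can be computed exactly, and it can be removed.

**Theorem 4.2.** *Let $M=\{z:z^m=1\}$ and $\Lambda=\{z:z^m=-1\}$. Fix $H$ with all poles in the open unit disc and no zeros on the unit circle. Let $\nu$ be the harmonic measure of the disc at $\xi$. As $m\to\infty$, the following hold.*

1. *For the unscaled pencil,*
$$
\Big(\frac{\eta}{\eta^\star}\Big)^2\to\frac{\int|H|^2\,d\nu}{\exp\int\log|H|^2\,d\nu}.
$$
2. *If only the columns are divided by $|H(\lambda_k)|$, or only the rows by $|H(\mu_j)|$, then $(\eta/\eta^\star)^2$ tends to a limit smaller than $2$.*
3. *For the mean of the two pole estimates in part 2, $\eta/\eta^\star\to1$.*

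*Proof.* Let $R_0\in\mathcal P_{n-1}$ have no zeros in the closed disc and satisfy $|R_0|=|R|$ on the circle. Put
$$
R_0^\sharp(s)=s^{n-1}\overline{R_0(1/\bar s)},\qquad \Theta=\frac{sR_0^\sharp}{R_0},\qquad D^\sharp=\prod_l(1-\bar\pi_ls).
$$
Then $\Theta$ is a nonconstant Blaschke product, and $|H|^2=R_0^2\Theta/(DD^\sharp)$ on the circle. Let $c_0=D^\sharp(\xi)/d(\xi)$ and $c_1=R_0(\xi)/d(\xi)$. For a Laurent series $\psi$, let $\psi_+$ and $\psi_-$ be its parts with nonnegative and with negative powers.

*The eigenvectors.* Suppose that $q$ minimizes $\sum_kw(\lambda_k)|q_k|^2$, where $w=1$ or $w=|H|^2$. By (3), $q_k=\lambda_k\psi_m(\lambda_k)/m$ with $w\psi_m\in\mathcal P_{n-1}/D^\sharp$. The constraints form an $n\times n$ linear system whose entries are Riemann sums of a positive definite Gram matrix. Hence $\psi_m$ converges, in this fixed finite-dimensional space, to the unique $\psi$ with $\psi_+(\pi_l)=\delta_{il}$. The same holds for $p$.

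For $w=1$ the limit is $\chi=c_0d/D^\sharp$, with $\chi_-=0$. For $w=|H|^2$ it is
$$
\psi=\psi_++\psi_-,\qquad \psi_+=c_1\frac d{R_0},\qquad \psi_-=-\frac{\Theta(\xi)}{\Theta}\,\psi_+ .
$$
Indeed, $\psi_-$ is a multiple of $d/(sR_0^\sharp)$, which is analytic outside the disc and vanishes at infinity. Moreover,
$$
w\psi=c_1\frac{sR_0^\sharp-\Theta(\xi)R_0}{(s-\xi)D^\sharp}\in\mathcal P_{n-1}/D^\sharp .
$$

*The sensitivities.* If $q_k=\lambda_k^{t+1}/m$ with $0\le t<m$, then $Q(s)=s^t/(1+s^m)$. For an arbitrary integer $t$, it follows that $Q(\mu_j)=(-1)^{\lfloor t/m\rfloor}\mu_j^t/2$. The Laurent coefficients above are absolutely summable, so $Q=(\psi_+-\psi_-)/2+o(1)$ uniformly on $M$. The same rule gives $P$ on $\Lambda$.

For column scaling, (2) thus becomes
$$
NS(z)=z(z-\xi)\chi(z)\big(\psi_+(z)\pm\psi_-(z)\big)+o(1),
$$
with the plus sign on $\Lambda$ and the minus sign on $M$. Row scaling reverses the signs, so the mean of the two estimates has no $\psi_-$ term. For the unscaled pencil, the last factor is $\chi$.

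On the circle,
$$
|(z-\xi)\chi|=|c_0|,\qquad |(z-\xi)H\psi_+|=|c_1|,\qquad |\psi_-|=|\Theta(\xi)||\psi_+| .
$$
Also, $|\chi|^2$ is $K_0=|c_0|^2/(1-|\xi|^2)$ times the density of $\nu$ with respect to normalized arc length. In the three cases of the theorem, $N\|HS\|^2$ therefore tends to
$$
K_0|c_0|^2\int|H|^2d\nu,\qquad K_0|c_1|^2\big(1+|\Theta(\xi)|^2\big),\qquad K_0|c_1|^2 .
$$

*The optimum.* Apply (4) to $T=R_0D^\sharp/((1-\bar\xi s)D^2)$. The right-hand side is $c_0c_1/(1-|\xi|^2)$, and $|T/H|=1/|z-\xi|$ on the circle. By the Cauchy–Schwarz inequality, $N\|HS'\|^2\ge K_0|c_1|^2(1+o(1))$ for all admissible $S'$. The mean of the two estimates attains this value.

It remains to note that $|\Theta(\xi)|<1$, and that
$$
|c_1/c_0|^2=|(R_0/D^\sharp)(\xi)|^2=\exp\int\log|H|^2\,d\nu,
$$
because $\log|R_0/D^\sharp|$ is harmonic in the disc with boundary values $\log|H|$. ∎

## 5 Examples

The examples are evaluated in closed form at limiting positions of the poles. By continuity, systems as in Section 2 come arbitrarily close to the stated ratios.

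**Example 5.1 (linear growth in $\Delta$ is necessary).** Use the points of Theorem 4.2 with $m=2J$. All $\alpha_j$ and $\beta_k$ are equal, so the two methods of Theorem 3.1 coincide. Take $n=m-1$, $\xi=0$ and $d=1+s^2+\dots+s^{2J-2}$.

On roots of unity, the norms involved are multiples of the Euclidean norms of coefficient vectors. Since $d$ is orthogonal to $sd$, we get $u=v=1$. The squared coefficient norm of $d^2$ is $J(2J^2+1)/3$. For the competitor $g=1-s^2$, that of $d^2g=d\,(1-s^{2J})$ is $2J$. Since $\Delta\le m$,
$$
\frac{\bar\eta}{\bar\eta^\star}\ge\sqrt{\frac{2J^2+1}{6}}>\frac{\Delta}{\sqrt{12}}.
$$
Hence the order of the bound $46\Delta$ is optimal.

**Example 5.2 (the half-half partition).** Let $m=2n$, $M=\{1,\dots,m\}$ and $\Lambda=\{m+1,\dots,2m\}$. Let all poles tend to infinity, as in the two-cluster setting of [2, Section 4.3]. After rescaling, the constraints on $u,v,g$ say that they are monic of degrees $r,r,2r$. Then $p$ and $q$ are the shortest vectors with moments $\delta_{t,n-1}$ for $t<n$. The optimal $S'$ is the shortest vector with moments $\delta_{t,2n-1}$ for $t<2n$, and $|S(\mu_j)|=|p_jQ(\mu_j)|$.

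Each of the three shortest vectors has the form $\Phi/\|\Phi\|^2$, with $\Phi$ a monic discrete Chebyshev polynomial [16, Section 2.8]. For degree $k$ on $\{1,\dots,L\}$, in terms of rising factorials,
$$
\|\Phi\|^2=\frac{(L-k)_{2k+1}}{(2k+1)\binom{2k}k^2},\qquad \Phi(L)=\frac{(L-k)_k}{\binom{2k}k},\qquad |\Phi(0)|=\frac{(L+1)_k}{\binom{2k}k}.
$$
For the polynomial on $\Lambda$, orthogonality gives
$$
\Phi(m)Q(m)=\sum_{\lambda\in\Lambda}\frac{\Phi(\lambda)^2}{\|\Phi\|^2(\lambda-m)}\ge\frac1m .
$$
Keeping only the entry $S(m)$ and using Stirling's formula, we obtain
$$
\frac{\bar\eta}{\bar\eta^\star}\ge\frac{(2n-1)\binom{2n-2}{n-1}^2}{\big((2n)_n\big)^2}\cdot\frac{\sqrt{(2n+1)_{4n-1}}}{\sqrt{4n-1}\,\binom{4n-2}{2n-1}}\asymp\frac1{\sqrt n}\Big(\frac{64}{27}\Big)^n .
$$
For $n=10$ the lower bound exceeds $290$. If the same points are interlaced, Theorem 3.1 bounds the loss by $O(n^2)$ for every system.

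**Example 5.3 (relative noise).** Use the points of Theorem 4.2 with $m=2n\ge4$. Take $R=(1+s/2)^{n-1}$, and let all poles tend to $0$. The unscaled pencil then has $u=v=1$, and $|HS'|$ is proportional to $|Rg|$ on $Z$.

The root mean square of $R$ on $Z$ is at least $(3/2)^{n-1}/\sqrt n$. For $g=(1-s/2)^{n-1}$ we have $|Rg|\le(5/4)^{n-1}$ on $Z$. Hence
$$
\frac{\eta}{\eta^\star}\ge\frac{(6/5)^{n-1}}{\sqrt n}.
$$
Here $\varepsilon=1$ and $\Delta\le2n$, so the scaled pencil of Theorem 4.1 loses only a polynomial factor.

## 6 Conclusion

We have compared the structured sensitivity of the truncated Loewner pencil with the best sensitivity that the data allow. Without redundant samples the two agree for every partition. With redundant samples and absolute noise, the worst-case loss is bounded in terms of $\Delta$ and the condition number of $\mathcal C_{\mu,\lambda}$, from above for all points and from below for collinear points. Both quantities are available before any measurement is taken. For relative noise, the pencil should also be scaled by the measured values.

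Several questions remain open. We do not know whether the logarithm in Theorem 3.3 can be removed, or whether $\Delta^2$ can be replaced by $\Delta$ for the unscaled pencil. The exponents $c$ were not optimized, and bounds in terms of $\Delta$ are weak for logarithmic grids that span many decades. Finite noise levels, unknown order and tangential data are not covered.
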